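\documentclass[sigconf, nonacm]{acmart}

\usepackage{mathtools}

\theoremstyle{acmdefinition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ubar}{\overline{u}}
\newcommand{\level}{\overline{\beta}}
\newcommand{\absmap}{\mathcal{T}}

\title[A Single-Witness Soundness Proof]{A Single-Witness Soundness Proof for Data-Driven Factored Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite abstraction learned from data must bound the transition probabilities at every state of a continuous region at once.
Nazeri, Mathiesen, Soudjani, and Abate proved such a guarantee for factored interval Markov decision processes, assuming independent noise components, known coordinate-wise Lipschitz bounds, and samples whose noise is i.i.d.\ and independent of the sampled states and inputs.
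Their proof passes through random reachable sets, the probabilities that these sets lie in or meet a cell, and the Clopper--Pearson coverage theorem.
This paper proves the same theorem, with the same intervals and the same confidence, without these intermediate steps.
We consider the smallest count that would produce a wrong bound somewhere in the region, together with one state at which that bound is wrong.
Neither depends on the noise, so a single binomial tail controls the error over the whole region.
The argument also permits the counts to be sharpened using any finite subdivision of the region that is fixed in advance, at no cost in confidence.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Controllers for stochastic systems are often certified on a finite model whose states stand for regions of the continuous state space.
If the dynamics are unknown, the transition probabilities of this model have to be bounded from observed transitions.
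Nazeri, Mathiesen, Soudjani, and Abate~\cite{source} do so one coordinate at a time and obtain a factored interval Markov decision process (fIMDP).
Their main result~\cite[Theorem~5.5]{source} states that, with a prescribed confidence, the learned intervals are valid throughout a given region.
It assumes independent noise components, known Lipschitz bounds, and samples whose noise is i.i.d.\ and independent of the sampled states and inputs.

The difficulty in this result is uniformity: a region has uncountably many states, which rules out a union bound over them.
The proof in~\cite{source}, like its predecessors~\cite{nazeri2025a,nazeri2025b}, deals with this by propagating the entire region through the dynamics.
It bounds the transition probabilities by two probabilities attached to the resulting random set, applies the Clopper--Pearson theorem to two unobserved counts, and then compares those counts with the observed ones.

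In this paper, we show that it is enough to propagate one state.
Each learned bound is a function of an integer count.
Among the integers that would give a wrong bound at some state, take the smallest, and call such a state its \emph{witness}.
The witness does not depend on the noise in the data.
If the recorded transitions are replayed from the witness with the same noise, the number of successors in the target set is therefore binomial, and it is at least the observed count.
The definition of the bound then gives the required error probability.

Under the assumptions above, we provide:
\begin{itemize}
    \item A short, self-contained proof of the soundness theorem of~\cite{source} for the unchanged construction (Theorem~\ref{thm:soundness}), followed by its simulation corollary (Corollary~\ref{cor:simulation}).
    \item The same guarantee for sharper counts based on a fixed finite subdivision of each region (Proposition~\ref{prop:voxels}), with an example in which the resulting lower bound exceeds the reachable-set probability on which the earlier proof relies.
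\end{itemize}

\paragraph{Paper Organization.}
After reviewing earlier arguments in Section~\ref{sec:related}, we fix notation in Section~\ref{sec:prelim} and the setting in Section~\ref{sec:problem}.
Section~\ref{sec:framework} contains the construction and the proof.
Section~\ref{sec:evaluation} compares the two proofs, and Section~\ref{sec:conclusion} closes with an open direction.
Appendix~\ref{app:lifting} treats the passage to satisfaction probabilities, which the soundness theorem does not use.

\section{Related Work}
\label{sec:related}

Probability intervals obtained by counting the sampled sets that lie in, or meet, a target region appear in~\cite{badings2023} for linear systems with uncertain parameters.
Such counts are combined with Clopper--Pearson bounds in~\cite[Theorem~9]{nazeri2025a} for additive noise.
Unknown Lipschitz dynamics are treated in~\cite[Theorem~2 and Corollary~1]{nazeri2025b}, which is the most concise earlier version of the argument that we know.
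It concerns flat models and follows the same route as~\cite{source}: reachable sets, Clopper--Pearson coverage, and monotonicity of the endpoints in the count.

Two recent papers work in nearby settings.
The description of the tool DARSY~\cite{darsy} notes that the observed counts bracket the number of replayed successors from any state of the region, and refers to earlier work for the confidence statement.
We use that deterministic inequality at the witness.
Gracia and Lahijanian~\cite{gracia2026} sample at one representative point per region and apply Hoeffding's inequality there.
Their theorem concerns a different sampling scheme and a different abstract model.

The statistical ideas behind our proof are classical.
For a single binomial parameter, passing to the smallest count that gives a wrong bound is the standard way to justify the bounds of Clopper and Pearson~\cite{clopper1934}.
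That one suitably chosen member of a family can bound the error for the whole family is the intersection--union principle~\cite{berger1982}.
Similarly, statistical bounds in stochastic programming compare a sample optimum with the sample value at a fixed true optimizer~\cite{mak1999,luedtke2008}.
Our contribution is to observe that the single-parameter argument, with a witness state attached to the smallest count, already gives uniformity over a region.
The abstraction and the soundness theorem are due to~\cite{source}.

\section{Preliminaries}
\label{sec:prelim}

We write $\mathcal{D}(S)$ for the probability distributions on a finite set $S$, $\lVert\cdot\rVert$ for the Euclidean norm, and $\Bin(m,p)$ for a binomial random variable with $m$ trials and success probability $p$.

\subsection{Factored Interval Markov Decision Processes}

\begin{definition}[fIMDP]\label{def:fimdp}
An fIMDP has a finite state set $S = S_1 \times \cdots \times S_n$ and a finite action set $A$.
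For each pair $(s,a)$ and each axis $i$, it has a set $\Gamma^i_{s,a} \subseteq \mathcal{D}(S_i)$ defined by a lower and an upper bound on every entry.
The admissible successor distributions are
\[
    \Gamma_{s,a} = \{\gamma^1 \otimes \cdots \otimes \gamma^n : \gamma^i \in \Gamma^i_{s,a} \text{ for all } i\}.
\]
\end{definition}

\subsection{Beta Quantiles}

Let $\mathrm{B}^{-1}(\theta; b, c)$ be the $\theta$-quantile of the $\mathrm{Beta}(b,c)$ distribution.
For a level $\level \in (0,1)$, put $\ell_m(0) = 0$ and
\[
    \ell_m(k) = \mathrm{B}^{-1}(\level;\, k,\, m-k+1), \qquad 1 \le k \le m.
\]
For $1 \le k \le m$, the tail $\prob[\Bin(m,p) \ge k] = \sum_{r=k}^m \binom{m}{r} p^r (1-p)^{m-r}$ vanishes at $p=0$.
Its derivative in $p$ telescopes to $k\binom{m}{k} p^{k-1}(1-p)^{m-k}$, which is the $\mathrm{Beta}(k,m-k+1)$ density.
The tail is thus increasing in $p$ and equals $\level$ at $p = \ell_m(k)$, so
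\begin{equation}\label{eq:tail}
    0 \le p < \ell_m(k) \quad\Longrightarrow\quad \prob[\Bin(m,p) \ge k] \le \level.
\end{equation}
For $k=0$, this implication is vacuous.
Since $z \mapsto 1-z$ exchanges the parameters of a Beta distribution, we also have
\begin{equation}\label{eq:reflect}
    \mathrm{B}^{-1}(1-\level;\, k+1,\, m-k) = 1 - \ell_m(m-k), \quad 0 \le k < m.
\end{equation}

\section{Problem Statement}
\label{sec:problem}

We work in the setting of~\cite{source}.
The system $\mathcal{M}$ evolves as
\[
    \mathbf{x}[k+1] = f(\mathbf{x}[k], u[k], \mathbf{v}[k]),
\]
with inputs in a set $U \subseteq \reals^d$ and initial state in $X_0 \subseteq X$, where $X = X_1 \times \cdots \times X_n \subseteq \reals^n$ is a compact hyperrectangle.
Each $\mathbf{v}[k]$ is a copy of a random vector $\mathbf{v}$ and is independent of the past.
A labelling $h$ assigns to each state a subset of a finite set $Y$.
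The maps $f$ and $h$ are measurable.
If they are given only for states in $X$, we extend them and each coordinate $f_i$ measurably to $\reals^n$ in any way.
Both $f$ and the law of $\mathbf{v}$ are unknown.

\begin{assumption}[Independent noise]\label{ass:noise}
The components $\mathbf{v}_1, \ldots, \mathbf{v}_n$ are independent, and $f_i$ depends on the noise only through $\mathbf{v}_i$.
\end{assumption}

Let $T(\cdot \mid x,u)$ be the law of $f(x,u,\mathbf{v})$, and let $T_i(\cdot \mid x,u)$ be the law of its $i$-th coordinate.
By Assumption~\ref{ass:noise}, $T$ is the product of the $T_i$.

\begin{assumption}[Lipschitz bounds]\label{ass:lipschitz}
There are known constants $L^i_X, L^i_U \ge 0$ such that
\[
    \lvert f_i(x,u,v) - f_i(x',u',v) \rvert \le L^i_X \lVert x-x' \rVert + L^i_U \lVert u-u' \rVert
\]
for all $i$, all $x,x' \in X$, all $u,u' \in U$, and every noise value $v$.
\end{assumption}

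\begin{assumption}[Dataset]\label{ass:data}
We observe triples $(x_j,u_j,x_j^+)$, $j = 1, \ldots, N$, with $(x_j,u_j) \in X \times U$ and $x_j^+ = f(x_j,u_j,v_j)$.
The unobserved values $v_j$ are i.i.d.\ copies of $\mathbf{v}$, and the family $(v_j)_j$ is independent of the family $(x_j,u_j)_j$.
\end{assumption}

In~\cite{source}, the pairs $(x_j,u_j)$ are i.i.d.\ as well. We will not need this.

\begin{problem}[Soundness]\label{prob:main}
Let $\beta \in (0,1)$.
Under Assumptions~\ref{ass:noise}--\ref{ass:data}, show that with probability at least $1-\beta$ over the dataset, the fIMDP of~\cite{source} admits the true distribution of the successor region, simultaneously for all concrete states and all abstract actions.
\end{problem}

\section{Soundness of the Data-Driven Abstraction}
\label{sec:framework}

We first recall the abstract model $\hat{\mathcal{M}}$ of~\cite{source}, and then solve Problem~\ref{prob:main}.

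\subsection{Abstraction}

\textbf{States.}
Each $X_i$ is split into finitely many non-empty Borel cells, and $\reals \setminus X_i$ is added as one more cell.
This gives a partition $\{q_{t_i}\}_{t_i \in S_i}$ of $\reals$.
The region of $s \in S = \prod_i S_i$ is $q_s = \prod_i q_{s_i}$, and $\absmap(x)$ is the abstract state whose region contains $x$.
The initial abstract states are $S_0 = \absmap(X_0)$.

\textbf{Labelling.}
The set $\hat h(s)$ contains $y \in Y$ if $y \in h(x)$ throughout $q_s$.
It contains a symbol $\overline{y}$ if $y \notin h(x)$ throughout $q_s$.

\textbf{Actions.}
The input set is partitioned into finitely many cells $\{r_a\}_{a \in A}$, each with a fixed representative $\ubar_a \in U$.

\textbf{Transitions.}
Problem~\ref{prob:main} asks that, for every pair $(s,a)$,
\begin{equation}\label{eq:matching}
    \big(T(q_t \mid x, \ubar_a)\big)_{t \in S} \in \Gamma_{s,a} \qquad \text{for all } x \in q_s.
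\end{equation}
This condition is used in~\cite{source} to establish the following relation.

\begin{definition}[Probabilistic simulation]\label{def:simulation}
We write $\hat{\mathcal{M}} \preceq \mathcal{M}$ if some relation $\mathcal{R} \subseteq \reals^n \times S$ has these properties:
\begin{enumerate}
    \item Every state in $X_0$ is related to a state in $S_0$.
    \item The set $\hat h(s)$ contains $y$ (respectively $\overline{y}$) exactly when all (respectively none) of the states related to $s$ carry the label $y$.
    \item For all $(x,s) \in \mathcal{R}$ and $a \in A$, there are $u \in U$, $\gamma \in \Gamma_{s,a}$, and a coupling of $T(\cdot \mid x,u)$ with $\gamma$ that gives $\mathcal{R}$ probability one.
\end{enumerate}
\end{definition}

\subsection{The learned ambiguity sets and their soundness}
\label{subsec:learning}

Fix $(s,a)$ and set $\level = \beta / (2 \lvert S \rvert \lvert A \rvert \sum_{i} \lvert S_i \rvert)$.

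\paragraph{1) Samples and intervals.}
Let $J = \{j : x_j \in q_s,\ u_j \in r_a\}$ and $m = \lvert J \rvert$.
If $J \neq \emptyset$, then $q_s$ meets $X$ and hence lies in $X$.
For $j \in J$, let $I^i_j$ be the closed interval with centre $x^+_{j,i}$ and radius
\begin{equation}\label{eq:radius}
    \varepsilon^i_j = L^i_X \sup_{x \in q_s} \lVert x - x_j \rVert + L^i_U \lVert \ubar_a - u_j \rVert.
\end{equation}

\paragraph{2) Counts.}
For a Borel set $B \subseteq \reals$, define\footnote{This is a random variable: the set $\{(b,c) : b \le c,\ [b,c] \subseteq B\}$ is Borel, because $B$ has only countably many connected components of positive length.}
\[
    c_i(B) = \lvert \{ j \in J : I^i_j \subseteq B \} \rvert.
\]

\paragraph{3) Bounds.}
The lower bound of~\cite{source} for a cell $q = q_{t_i}$ is $\ell_m(c_i(q))$.
The upper bound is $\mathrm{B}^{-1}(1-\level; k+1, m-k)$, or $1$ if $k=m$, where $k$ is the number of intervals $I^i_j$ that meet $q$.
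Since $m-k = c_i(\reals \setminus q)$, equation~\eqref{eq:reflect} shows that $\Gamma^i_{s,a}$ consists of those $\gamma^i \in \mathcal{D}(S_i)$ with
\begin{equation}\label{eq:bounds}
    \ell_m\big(c_i(q_{t_i})\big) \le \gamma^i(t_i) \le 1 - \ell_m\big(c_i(\reals \setminus q_{t_i})\big)
    \quad \text{for all } t_i \in S_i.
\end{equation}

\paragraph{Soundness.}
We can now state and prove~\cite[Theorem~5.5]{source}.

\begin{theorem}[Soundness]\label{thm:soundness}
Let Assumptions~\ref{ass:noise}--\ref{ass:data} hold, and fix $(s,a)$.
With probability at least $1 - \beta/(\lvert S \rvert \lvert A \rvert)$ over the dataset, for every $x \in q_s$ there is a $\gamma \in \Gamma_{s,a}$ such that
\[
    \gamma(t) = \prod_{i=1}^n T_i(q_{t_i} \mid x, \ubar_a) = T(q_t \mid x, \ubar_a) \qquad \text{for all } t \in S.
\]
\end{theorem}

\begin{proof}
Condition on all pairs $(x_j,u_j)$.
This fixes $J$ and $m$, and does not change the joint law of the $v_j$.
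Fix an axis $i$ and a Borel set $B \subseteq \reals$, and write $p(x) = T_i(B \mid x, \ubar_a)$.
Call $k \in \{0, \ldots, m\}$ \emph{misleading} if $\ell_m(k) > p(x)$ for some $x \in q_s$.
We claim that $c_i(B)$ is misleading with probability at most $\level$.

\emph{The witness.}
We may assume that a misleading integer exists.
Let $k^\star$ be the smallest one, and pick $x^\star \in q_s$ with $p(x^\star) < \ell_m(k^\star)$.
These choices do not involve the $v_j$, so
\[
    K = \lvert \{ j \in J : f_i(x^\star, \ubar_a, v_j) \in B \} \rvert \sim \Bin\big(m, p(x^\star)\big).
\]
By Assumption~\ref{ass:lipschitz} and~\eqref{eq:radius}, the point $f_i(x^\star, \ubar_a, v_j)$ lies within $\varepsilon^i_j$ of $f_i(x_j,u_j,v_j)$, that is, in $I^i_j$.
Hence $c_i(B) \le K$, and~\eqref{eq:tail} gives
\[
    \prob[c_i(B) \text{ is misleading}] \le \prob[c_i(B) \ge k^\star] \le \prob[K \ge k^\star] \le \level.
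\]

\emph{Union bound.}
Apply the claim to $B = q_{t_i}$ and $B = \reals \setminus q_{t_i}$ for all $i$ and $t_i$.
With probability at least $1 - 2\level \sum_i \lvert S_i \rvert = 1 - \beta/(\lvert S \rvert \lvert A \rvert)$, conditionally and thus unconditionally, none of these counts is misleading.
This says that, for every $x \in q_s$, the distributions $\gamma^i(t_i) = T_i(q_{t_i} \mid x, \ubar_a)$ satisfy~\eqref{eq:bounds}.
Their product lies in $\Gamma_{s,a}$, and it equals $(T(q_t \mid x, \ubar_a))_{t \in S}$ by Assumption~\ref{ass:noise}.
\end{proof}

\begin{remark}
The witness depends on the unknown kernel, on $m$, and on $(i,B)$.
It is used only in the analysis and is never computed.
It need not minimize $p$, so the proof requires neither a closed region nor a continuous $p$.
\end{remark}

The next statement solves Problem~\ref{prob:main} and includes~\cite[Corollary~5.6]{source}.
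The coupling in its proof is the one used there.

\begin{corollary}\label{cor:simulation}
Under Assumptions~\ref{ass:noise}--\ref{ass:data}, with probability at least $1-\beta$, condition~\eqref{eq:matching} holds for all $(s,a)$ and $\hat{\mathcal{M}} \preceq \mathcal{M}$.
\end{corollary}

\begin{proof}
A union bound over $(s,a)$ in Theorem~\ref{thm:soundness} gives the first assertion.
Let $\mathcal{R}$ be the graph of $\absmap$.
Properties~(1) and~(2) of Definition~\ref{def:simulation} hold by the definitions of $S_0$ and $\hat h$.
For~(3), take $u = \ubar_a$ and the law of $(\mathbf{z}, \absmap(\mathbf{z}))$, where $\mathbf{z} = f(x, \ubar_a, \mathbf{v})$.
Its second marginal belongs to $\Gamma_{s,a}$ by~\eqref{eq:matching}.
\end{proof}

\section{Comparative Evaluation}
\label{sec:evaluation}

\subsection{Ingredients of the Two Proofs}

Both proofs condition on the sampled pairs, make the same Lipschitz estimate, and end with a union bound.
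Table~\ref{tab:comparison} lists what each needs in addition.
The facts~\eqref{eq:tail} and~\eqref{eq:reflect} only unpack the Beta quantiles in the statement, and they also underlie the coverage theorem invoked in~\cite{source}.
When $q_s$ is a single point and the radii vanish, our witness step reduces to the usual proof of that coverage theorem.
Uniformity over a region thus adds only the choice of $x^\star$ and the inequality $c_i(B) \le K$.

\begin{table}[t]
\centering
\caption{Further ingredients in the two proofs of Theorem~\ref{thm:soundness}.}
\label{tab:comparison}
{\small
\begin{tabular}{lcc}
\toprule
 & \cite{source} & Here \\
\midrule
Random reachable sets and their projections & yes & no \\
Containment and hitting probabilities & yes & no \\
Sandwich lemma for the kernel & yes & no \\
Clopper--Pearson coverage theorem & cited & no \\
Monotonicity of the endpoints in the count & yes & no \\
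Smallest misleading count and its witness & no & yes \\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Sharper Counts}

The proof uses nothing about the count except $c_i(B) \le K$, which leaves room to increase it.
Before seeing the data, partition $q_s$ into finitely many non-empty parts, called voxels in~\cite{nazeri2025b}.
For a voxel $P$, define $c_i^P(B)$ in the same way as $c_i(B)$, using all $m$ samples, but with the supremum in~\eqref{eq:radius} taken over $P$.
Put
\[
    \tilde c_i(B) = \min_P c_i^P(B).
\]
The radii can only shrink, so $\tilde c_i(B) \ge c_i(B)$.

\begin{proposition}\label{prop:voxels}
Under Assumptions~\ref{ass:noise}--\ref{ass:data}, Theorem~\ref{thm:soundness} remains true when $\tilde c_i$ replaces $c_i$ in~\eqref{eq:bounds}, with the same $\level$ for any fixed finite partition into voxels.
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:soundness}, let $P$ be the voxel containing $x^\star$.
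The Lipschitz estimate gives $\tilde c_i(B) \le c_i^P(B) \le K$, and the remaining steps are unchanged.
\end{proof}

\subsection{Random Walk}

The proof in~\cite{source} certifies a lower bound by placing it below
\[
    \underline{\theta} = \prob\big[ f_i(x, \ubar_a, \mathbf{v}) \in B \text{ for all } x \in q_s \big].
\]
The following example shows that the witness argument is not subject to this limit.

\smallskip
\noindent\textbf{System dynamics.}
Let $n=1$ and $f(x,u,v) = x+v$, with $\mathbf{v}$ uniform on $[-1,1]$.
We take $L^1_X = 1$, $L^1_U = 0$, and a single action.

\smallskip
\noindent\textbf{Abstraction.}
Let $q_s = B = [0,1)$, and draw all $x_j$ independently and uniformly from $q_s$.
The true probability of moving into $B$ is $1/2$ from every $x \in q_s$.
Nevertheless $\underline{\theta} = 0$, because $[v, v+1) \subseteq B$ only for $v=0$.

Split $q_s$ into four intervals of length $1/4$.
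A sample contributes to $c_1^P(B)$ whenever $x_j \in P$ and $x_j^+ \in [1/4, 3/4)$, which has probability $1/16$.
By the strong law of large numbers, $\liminf_{m} \tilde c_1(B)/m \ge 1/16$ almost surely.
Chebyshev's inequality, applied to $\Bin(m,\ell_m(k))$, gives $\ell_m(k) \ge k/m - (4m\level)^{-1/2}$.
Therefore, almost surely,
\[
    \liminf_{m \to \infty} \ell_m\big(\tilde c_1(B)\big) \ge \tfrac{1}{16} > \underline{\theta}.
\]

\section{Conclusion \& Future Work}
\label{sec:conclusion}

Under the assumptions of~\cite{source}, soundness of the learned fIMDP follows from one binomial tail for each stored bound, evaluated at a witness state.
The same reasoning validates the counts obtained from a fixed subdivision of each region.
We have not measured the effect of these counts on satisfaction probabilities, and it would be useful to know when the gain justifies the extra counting.

\appendix

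\section{From transition bounds to satisfaction probabilities}
\label{app:lifting}

In~\cite{source}, the transfer of satisfaction probabilities is stated as a consequence of the simulation relation.
We include a direct argument for completeness.
Some care is needed because $\Gamma_{s,a}$ need not be convex: given only the regions visited so far, the law of the next region is a mixture of product distributions, and it may lie outside $\Gamma_{s,a}$.
We handle this with Kuhn's device of making all random choices in advance~\cite{kuhn1953}.

A scheduler $\sigma$ maps each history $H = s_0 \ldots s_k$ to an action.
An environment strategy $\nu$ assigns to $H$ a distribution in $\Gamma_{s_k,\sigma(H)}$.
Together they induce a law $\prob^{\sigma,\nu}_{s_0}$ on $S^\omega$.
The refined policy applies the input $\ubar_{\sigma(H)}$, where $H = \absmap(\mathbf{x}[0]) \ldots \absmap(\mathbf{x}[k])$.
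In particular, an automaton inside $\sigma$ reads the abstract labels.
The refinement described in~\cite{source} updates the automaton with the concrete labels, which amounts to the same policy when $h$ is constant on each region.
For other labellings, this appendix covers only the refinement just defined.

\begin{proposition}\label{prop:lifting}
Suppose that~\eqref{eq:matching} holds for all $(s,a)$.
Let $\sigma$ be a scheduler, let $x_0 \in X$ and $s_0 = \absmap(x_0)$, and let $\mu$ be the law of $(\absmap(\mathbf{x}[k]))_{k \ge 0}$ under the refined policy started at $x_0$.
Then $\mu(E) \ge \inf_\nu \prob^{\sigma,\nu}_{s_0}(E)$ for every Borel set $E \subseteq S^\omega$.
\end{proposition}

\begin{proof}
Identify a history with the set of paths that extend it.
Independently for each of the countably many histories $H = s_0 \ldots s_k$, draw $\xi_H \in q_{s_k}$ from the conditional law of $\mathbf{x}[k]$ given $H$.
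If $\mu(H) = 0$, use any fixed point of $q_{s_k}$.
By~\eqref{eq:matching},
\[
    \nu_\xi(H)(t) = T(q_t \mid \xi_H, \ubar_{\sigma(H)})
\]
defines an environment strategy for every outcome of the draws.
Since $\mathbf{v}[k]$ is independent of the past, $\mu(Ht) = \mu(H)\, \expect[\nu_\xi(H)(t)]$.
Moreover, $\prob^{\sigma,\nu_\xi}_{s_0}(H)$ depends only on the draws at proper prefixes of $H$, so
\[
    \expect\big[\prob^{\sigma,\nu_\xi}_{s_0}(Ht)\big] = \expect\big[\prob^{\sigma,\nu_\xi}_{s_0}(H)\big]\, \expect\big[\nu_\xi(H)(t)\big].
\]
By induction on the length, the probability measures $\mu$ and $\expect[\prob^{\sigma,\nu_\xi}_{s_0}]$ agree on all histories, and therefore on all Borel sets.
Thus $\mu(E)$ is an average of values $\prob^{\sigma,\nu}_{s_0}(E)$ and is at least their infimum.
\end{proof}

Now let $\varphi$ be an $\omega$-regular specification in positive normal form, with $\overline{y}$ standing for $\neg y$, so that adding literals to the letters of a satisfying word preserves satisfaction.
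Let $E$ be the set of abstract paths whose $\hat h$-trace satisfies $\varphi$.
Every literal in $\hat h(\absmap(x))$ is true at $x$, so a trajectory whose sequence of regions lies in $E$ satisfies $\varphi$.
On the event of Corollary~\ref{cor:simulation}, Proposition~\ref{prop:lifting} therefore shows, for all schedulers at once, that the robust satisfaction probability in $\hat{\mathcal{M}}$ is a lower bound on the satisfaction probability of $\mathcal{M}$ under the refined policy.

\end{document}
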